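# Multistage Moment Robust Least Squares with Fixed Recourse: Affine Rules Are Optimal on One Ellipsoid, and Two Ellipsoids Are PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares problems in which some variables are chosen in stages, as linear observations of the data errors accumulate. These variables are unconstrained and have known coefficients. The error distribution is restricted by a bounded support and by convex constraints on its first two moments. We prove three results: (1) if the support is an ellipsoid, an affine rule is optimal among all measurable rules, and for the confidence sets of Delage and Ye centered inside the support, the problem is solvable in polynomial time; (2) affine optimality fails for some instance on every other convex body, and for every pair of observations that are not nested; (3) if the support is the intersection of two concentric ellipsoids and the number of stages is part of the input, computing the optimal value to inverse polynomial accuracy is PSPACE-hard.

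## 1 Introduction

Given a matrix $A$ and a vector $b$, the least squares problem is

$$\min_x \|Ax-b\|^2. \tag{1.1}$$

Suppose that the data are affine functions $A(\xi)$, $b(\xi)$ of an error vector $\xi\in\mathbb R^N$. El Ghaoui and Lebret [12] minimize the largest residual over the ball $\mathscr S_\rho=\{\xi:\|\xi\|\le\rho\}$. Mehrotra and Zhang [18] add moment information and minimize the largest expected squared residual. They solve this moment robust least squares (MRLS) problem in polynomial time by using a trust region subproblem for separation.

Both models fix every variable before anything is learned about $\xi$. In estimation and control, some variables can wait for measurements. Let $H_1,\dots,H_T$ be given matrices. A *rule* is a tuple $u=(u_1,\dots,u_T)$ with $u_t(\xi)=\pi_t(H_t\xi)$ for vector-valued Borel functions $\pi_t$. The rule is *affine* if each $\pi_t$ is affine. The multistage MRLS problem is

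$$Z:=\inf_{x,u}\ \sup_{P\in\mathscr P}\ \mathbb E_P[\phi(x,u,\xi)],\qquad \phi(x,u,\xi):=\Big\|A(\xi)x+\sum_{t=1}^T D_tu_t(\xi)-b(\xi)\Big\|^2. \tag{1.2}$$

The matrices $D_t$ do not depend on $\xi$ (fixed recourse), and the variables are unconstrained. We write $Z_{\rm aff}$ for the value when only affine rules are allowed. With $\hat\xi=(1;\xi)$ and $M(P)=\mathbb E_P[\hat\xi\hat\xi^\top]$, the ambiguity set is

$$\mathscr P:=\{P:\ P(\mathscr S)=1,\ M(P)\in\mathcal M\}, \tag{1.3}$$

where $\mathscr S$ is compact and $\mathcal M$ is closed and convex. The moment models of [18] have $T=0$. Finite-horizon linear-quadratic control with output feedback takes the form (1.2) after passing to purified observations [3, 26].

Affine rules are the standard tractable restriction of multistage robust problems [4], and a basic question is when they lose nothing. Bertsimas and Goyal [7] prove optimality for two-stage linear problems over a simplex. Georghiou et al. [13] and Murthy and Padmanabhan [19] give structural conditions for other distributionally robust models. For quadratic costs, the closest results are those of Taşkesen et al. [26] and Nylöf et al. [20]. They prove affine optimality for ambiguity sets without a support constraint, by exhibiting a Gaussian or elliptical worst case. For a single energy bound without moment information, the role of linear feedback is classical [2, 5]. In constrained robust control, the usual practice is to restrict to affine rules without proving their optimality [3, 17].

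The argument of [20, 26] does not extend to a ball. A centered elliptical distribution with covariance $S$ of rank $r$ reaches norm at least $\sqrt{r\lambda_{\max}(S)}$, whereas the covariance $S$ is feasible on $\mathscr S_\rho$ as soon as $\operatorname{tr}S\le\rho^2$. Hence (1.3) may contain no elliptical distribution.

In this paper we show that affine rules are nevertheless optimal on an ellipsoid, for nested observations and every $\mathcal M$. We replace the Gaussian by a distribution with at most $N+1$ atoms, on which every rule agrees with an affine rule (Section 2). We then show that neither the ellipsoid nor the nesting can be dispensed with (Section 3). Finally, we show that a second ellipsoid makes the problem PSPACE-hard (Section 4). By contrast, the separation problem of the static model remains polynomially solvable for any fixed number of ellipsoids [8].

## 2 Multistage MRLS on an Ellipsoid

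Throughout this section we make the following assumptions.

**Assumption 1** *The support $\mathscr S$ is a full-dimensional ellipsoid, and $\mathscr P$ is nonempty.*

**Assumption 2** *The observations are nested: $\ker H_1\supseteq\ker H_2\supseteq\dots\supseteq\ker H_T$.*

Assumption 2 says that no measurement is forgotten. An invertible affine change of $\xi$ preserves the form of the model, so we take $\mathscr S=\mathscr S_\rho$. The moment matrix of any distribution on $\mathscr S_\rho$ lies in the compact convex set

$$\mathcal B_\rho:=\{M\succeq0:\ M_{00}=1,\ \operatorname{tr}M\le1+\rho^2\}.$$

### 2.1 Multistage MRLS with Exact Moment Information

The first model of [18] prescribes the moments, so that $\mathcal M=\{M\}$. We begin by constructing a distribution with these moments.

**Lemma 1** *Let $L=[l_1,\dots,l_r]$ have linearly independent columns, and let $\|\mu\|^2+\sum_k\|l_k\|^2\le\rho^2$. There is a random vector $v\in\mathbb R^r$ such that*

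$$\mathbb E[v]=0,\qquad \mathbb E[vv^\top]=I,\qquad \|\mu+Lv\|\le\rho,$$

*and, for each $k\le r$, the vector $(v_1,\dots,v_k)$ takes exactly $k+1$ values, which are affinely independent.*

**Proof** Start with mass $p_0=1$ at $y_0=\mu$. Step $k$ splits the mass at $y_{k-1}$ along the direction $l_k$. One part lands on the sphere and stays there. The other part, of mass $p_k>0$, moves to a point $y_k$. We maintain the identity

$$p_k(\rho^2-\|y_k\|^2)=\rho^2-\|\mu\|^2-\sum_{j\le k}\|l_j\|^2. \tag{2.1}$$

Suppose that (2.1) holds for $k-1$, where $k\le r$. Its right side is at least $\|l_k\|^2>0$, so $y_{k-1}$ is in the open ball. Choose $a_k>0$ with $\|y_{k-1}+a_kl_k\|=\rho$, and put $c_k=1/(p_{k-1}a_k)$. Send mass

$$\frac{p_{k-1}c_k}{a_k+c_k}\ \text{ to }\ \xi^k:=y_{k-1}+a_kl_k,\qquad p_k:=\frac{p_{k-1}a_k}{a_k+c_k}\ \text{ to }\ y_k:=y_{k-1}-c_kl_k.$$

Let $v_k$ equal $a_k$ on the first part, $-c_k$ on the second part, and $0$ on the mass that stopped earlier. Then $\mathbb E[v_k]=0$ and $\mathbb E[v_k^2]=p_{k-1}a_kc_k=1$. The split therefore lowers the expectation of $\rho^2-\|\cdot\|^2$ by exactly $\|l_k\|^2$. Points on the sphere contribute nothing to this expectation, which proves (2.1) for $k$.

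The final atoms are $\xi^1,\dots,\xi^r$ and $y_r$, and $y_r$ lies in the ball by (2.1). For $j<k$ we have $v_j=-c_j$ whenever $v_k\ne0$, so $\mathbb E[v_jv_k]=0$. After $k$ splits, $(v_1,\dots,v_k)$ takes at most $k+1$ values. Its covariance is the $k\times k$ identity, so there are exactly $k+1$ values and they are affinely independent. ∎

**Theorem 1** *Let Assumption 2 hold and let $M\in\mathcal B_\rho$. There is a distribution $P_M$ on $\mathscr S_\rho$, with at most $N+1$ atoms and with $M(P_M)=M$, such that every rule agrees on these atoms with an affine rule.*

**Proof** Let $\mu$ and $S$ be the mean and covariance encoded by $M$. Write $S=LL^\top$, where $L$ has full column rank $r$. The row spaces of $H_1L,\dots,H_TL$ form an increasing chain in $\mathbb R^r$. After multiplying $L$ on the right by an orthogonal matrix, we may assume that the row space of $H_tL$ is spanned by the first $k_t$ coordinate vectors.

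Let $P_M$ be the law of $\xi=\mu+Lv$, with $v$ from Lemma 1. Then $H_t\xi$ is an injective affine function of $(v_1,\dots,v_{k_t})$. Its distinct values are therefore affinely independent, and any function $\pi_t$ can be interpolated at these values by an affine function. ∎

In particular, $\mathcal B_\rho$ is exactly the set of moment matrices on the ball. For prescribed moments, Theorem 1 gives affine optimality even without convexity of the cost.

**Corollary 1** *Let Assumptions 1 and 2 hold with $\mathcal M=\{M\}$. For each rule $u$ there is an affine rule $u'$ such that, simultaneously for all polynomials $g$ of degree at most two,*

$$\sup_{P\in\mathscr P}\mathbb E_P[g(\xi,u'(\xi))]\le\sup_{P\in\mathscr P}\mathbb E_P[g(\xi,u(\xi))].$$

*On the right, the supremum is over those $P$ for which the expectation exists.*

**Proof** Let $u'$ agree with $u$ on the atoms of $P_M$. Since $g(\xi,u'(\xi))$ is quadratic in $\xi$, its expectation is constant on $\mathscr P$. This constant equals $\mathbb E_{P_M}[g(\xi,u(\xi))]$. ∎

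### 2.2 Multistage MRLS with Convex Moment Constraints

We now allow an arbitrary closed convex set $\mathcal M$. For an affine rule, the residual in (1.2) equals $R\hat\xi$, where the matrix $R$ depends affinely on $x$ and on the coefficients of the rule. Let $\mathcal R$ be the affine space of these matrices.

**Theorem 2** *Under Assumptions 1 and 2, $Z=Z_{\rm aff}$. Moreover, there are a vector $x^*$, an affine rule $u^*$ and a distribution $P^*\in\mathscr P$ with at most $N+1$ atoms such that*

$$\mathbb E_P[\phi(x^*,u^*,\xi)]\le Z\le\mathbb E_{P^*}[\phi(x,u,\xi)] \tag{2.2}$$

*for all $P\in\mathscr P$, all $x$ and all rules $u$.*

**Proof** By Theorem 1, the worst-case cost of an affine solution is

$$F(R):=\max_{M\in\mathcal M\cap\mathcal B_\rho}\operatorname{tr}(RMR^\top). \tag{2.3}$$

The function $\sqrt F$ is a seminorm. Passing to the quotient by its null space shows that it attains its minimum on $\mathcal R$. Let $(x^*,u^*)$ correspond to a minimizer.

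The function $\operatorname{tr}(RMR^\top)$ is convex in $R$ and linear in $M$. By Theorem 7 in the Appendix, there is $M^*\in\mathcal M\cap\mathcal B_\rho$ with

$$\operatorname{tr}(RM^*R^\top)\ge Z_{\rm aff}\quad\text{for all }R\in\mathcal R.$$

Put $P^*=P_{M^*}$. Any solution $(x,u)$ agrees on the atoms of $P^*$ with an affine solution, so its expected cost under $P^*$ is at least $Z_{\rm aff}$. Thus $Z\ge Z_{\rm aff}$. The reverse inequality holds by definition, and (2.2) follows. ∎

Theorem 2 also covers a tail risk criterion. For $\kappa>1$, the conditional value-at-risk of $\phi$ under $P$ at level $1-1/\kappa$ is the supremum of $\mathbb E_\nu[\phi]$ over probability measures $\nu\le\kappa P$.

**Corollary 2** *Under Assumptions 1 and 2, an affine rule is optimal when the expectation in (1.2) is replaced by the conditional value-at-risk.*

**Proof** A distribution $\nu$ on the ball satisfies $\nu\le\kappa P$ for some $P\in\mathscr P$ exactly when $\kappa^{-1}\nu+(1-\kappa^{-1})\nu'\in\mathscr P$ for some distribution $\nu'$ on the ball. Equivalently, $M(\nu)$ belongs to the compact convex set

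$$\{\kappa M-(\kappa-1)M':\ M\in\mathcal M\cap\mathcal B_\rho,\ M'\in\mathcal B_\rho\}.$$

Apply Theorem 2 with this set in place of $\mathcal M$. ∎

### 2.3 Complexity of the Multistage MRLS

For prescribed moments, minimizing (2.3) is an ordinary least squares problem. The second model of [18] uses the confidence set of Delage and Ye [10]:

$$(\mathbb E_P[\xi]-\mu)^\top Q^{-1}(\mathbb E_P[\xi]-\mu)\le\alpha,\qquad \mathbb E_P[(\xi-\mu)(\xi-\mu)^\top]\preceq\beta Q, \tag{2.4}$$

where $Q\succ0$, $\alpha\ge0$ and $\beta\ge1$.

**Theorem 3** *Let Assumption 2 hold, and let $\mathscr P$ be given by (2.4) on $\mathscr S_\rho$, with $\|\mu\|<\rho$. Then $Z$ is the value of the conic program*

$$\begin{aligned}
\inf\quad&(\beta Q+\mu\mu^\top)\bullet Y+\mu^\top y+y_0+\sqrt\alpha\,t\\
\text{s.t.}\quad&\begin{pmatrix}y_0-\lambda\rho^2&\tfrac12y^\top&R_0^\top\\ \tfrac12y&Y+\lambda I&R_1^\top\\ R_0&R_1&I\end{pmatrix}\succeq0,\qquad [R_0,R_1]\in\mathcal R,\\
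&\|Q^{1/2}(y+2Y\mu)\|\le t,\qquad Y\succeq0,\qquad\lambda\ge0.
\end{aligned} \tag{2.5}$$

*For rational data, an affine solution with worst-case cost at most $Z+\epsilon$ can be computed in time polynomial in $\log(1/\epsilon)$ and in the input length, which includes $T$.*

**Proof** Fix $R=[R_0,R_1]$, where $R_0$ is the first column. Problem (2.3) is a feasible linear conic program in $M$. Attach the multiplier $\lambda$ to the trace bound, $Y$ to the matrix inequality in (2.4), $(t,Q^{1/2}(y+2Y\mu))$ to the mean constraint, and $y_0$ to the normalization. After a Schur complement, the dual is (2.5) with $R$ fixed. It is strictly feasible: take $Y=I$ and $y=0$, and then take $\lambda$, $y_0$ and $t$ large in this order. Its value is therefore $F(R)$, and Theorem 2 gives the first claim.

For the second claim, choose a rational $c>0$ of polynomial length with $cI\preceq\beta Q/2$ and $cN\le(\rho^2-\|\mu\|^2)/2$. Let $M_0\succ0$ be the moment matrix with mean $\mu$ and covariance $cI$. Work in the affine space $M_{00}=1$, with the mean also fixed if $\alpha=0$. In this space, $\mathcal M\cap\mathcal B_\rho$ contains a ball of radius $2^{-\rm poly}$ around $M_0$, and membership can be tested in polynomial time. By Theorem 8, $F$ can be evaluated to any precision in polynomial time.

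Since $F(R)\ge\lambda_{\min}(M_0)\|R\|_F^2$, a minimizer has norm at most $2^{\rm poly}$. Its coordinates in a rational basis of $\mathcal R$, found by Gaussian elimination, satisfy a bound of the same form. A second application of Theorem 8 gives an $\epsilon$-minimizer $R$. Solving a linear system then recovers $x$ and the rule. ∎

**Remark.** Sturm and Zhang [25] decompose a positive semidefinite matrix into rank-one terms that each satisfy a given quadratic inequality. Theorem 1 shows that, for an ellipsoid, the decomposition can also be made compatible with a whole chain of observations. Interpolation on a simplex is used in [7], and the plan of matching an affine upper bound with a special worst-case distribution is used in [20, 26]. The new ingredient is the distribution $P_M$, which meets the support, moment and observation requirements together.

## 3 Multistage MRLS with Other Supports and Observations

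### 3.1 Supports Other than Ellipsoids

A convex body is a compact convex set with nonempty interior.

**Lemma 2** *Let $\mathscr S\subset\mathbb R^N$, $N\ge2$, be a convex body that is not an ellipsoid. There are three noncollinear points of $\mathscr S$ whose uniform distribution $P_0$ is the only distribution on $\mathscr S$ with moment matrix $M(P_0)$.*

**Proof** Choose coordinates in which the smallest-volume ellipsoid containing $\mathscr S$ is the unit ball. Let $C$ be the set of unit vectors in $\mathscr S$. By Theorem 9, $\operatorname{conv}C$ has nonempty interior. It is a proper subset of the ball, so it has a boundary point $w$ with $\|w\|<1$.

Let $\ell$ be a nonconstant affine function with $\ell\ge0$ on $C$ and $\ell(w)=0$. The point $w$ is a convex combination of points of $C$ at which $\ell$ vanishes. Since $\|w\|<1$, there are at least two such points, $\xi^1$ and $\xi^2$. Choose $\xi^3\in C$ with $\ell(\xi^3)>0$. These three points are noncollinear.

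Suppose that $P$ is supported on $\mathscr S$ and $M(P)=M(P_0)$. Then $\mathbb E_P[1-\|\xi\|^2]=0$, so $P(C)=1$. The quadratic $\ell(\xi)(1-\xi^\top\xi^3)$ is nonnegative on $C$ and has expectation zero, so $P$ is supported on $\{\ell=0\}\cup\{\xi^3\}$. The squared distance to the plane through the three points also has expectation zero. Within that plane, $\{\ell=0\}$ is a line, and it meets the unit sphere only in $\xi^1$ and $\xi^2$. Thus $P$ is supported on the three points, and its mean determines the weights. ∎

**Theorem 4** *Let $\mathscr S\subset\mathbb R^N$, $N\ge2$, be a convex body that is not an ellipsoid. The following hold with one scalar observation and one scalar decision.*

1. *For every $K$, there is an instance with prescribed moments and positive definite covariance for which $Z_{\rm aff}>KZ$.*
2. *There is an instance with a confidence set (2.4) for which $Z_{\rm aff}>Z$.*

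**Proof** Take $P_0$ from Lemma 2. Choose $h$ so that $h^\top\xi$ takes distinct values at the three atoms. Choose $d$ so that the three values of $(h^\top\xi,d^\top\xi)$ are noncollinear. Let the observation be $h^\top\xi$ and the loss be $(u-d^\top\xi)^2$.

Under $P_0$, the best affine rule has some cost $\gamma>0$. A quadratic polynomial $\pi$ interpolates the three atoms. Its loss $\psi(\xi)=(\pi(h^\top\xi)-d^\top\xi)^2$ is continuous and satisfies $\mathbb E_{P_0}[\psi]=0$.

For part 1, prescribe the moments of $(1-\epsilon)P_0+\epsilon U$, where $U$ is uniform on $\mathscr S$. As $\epsilon\to0$,

$$Z_{\rm aff}=\operatorname{Var}(d^\top\xi)-\frac{\operatorname{Cov}(d^\top\xi,h^\top\xi)^2}{\operatorname{Var}(h^\top\xi)}\longrightarrow\gamma.$$

By Lemma 2, every weak limit of feasible distributions is $P_0$. Compactness gives $Z\le\sup_{P\in\mathscr P}\mathbb E_P[\psi]\to0$.

For part 2, let $\mu$ and $S$ be the mean and covariance of $P_0$. Take $\alpha=\kappa^{-2}$, $\beta=1$ and $Q=S+\kappa^{-2}I$, and add $\kappa\|\xi-\mu\|^2$ to the loss. Since $P_0$ is feasible, $Z_{\rm aff}\ge\gamma+\kappa\operatorname{tr}S$. Suppose that $Z=Z_{\rm aff}$ for arbitrarily large $\kappa$. Then there are feasible distributions $P_\kappa$ with

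$$\mathbb E_{P_\kappa}[\psi]+\kappa\big(\mathbb E_{P_\kappa}\|\xi-\mu\|^2-\operatorname{tr}S\big)\ge\gamma.$$

The expression in parentheses is at most $N\kappa^{-2}$, so $\mathbb E_{P_\kappa}[\psi]\ge\gamma-N/\kappa$. It is also at least $-\max_{\mathscr S}\psi/\kappa$. Hence a weak limit has mean $\mu$ and a covariance $S'\preceq S$ with $\operatorname{tr}S'=\operatorname{tr}S$. This limit must be $P_0$, which contradicts $\mathbb E_{P_0}[\psi]=0$. ∎

Theorems 2 and 4 together characterize the ellipsoids among convex bodies by the optimality of affine rules.

### 3.2 Observations That Are Not Nested

For Gaussian errors, Radner [21] proved that affine rules are optimal whether or not the observations are nested. On a ball, nesting is necessary.

**Theorem 5** *Let $\mathscr S=\mathscr S_\rho$, and suppose that neither of $\ker H_1$ and $\ker H_2$ contains the other. There is an instance with these observations and prescribed moments for which $Z<Z_{\rm aff}$.*

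**Proof** Choose unit vectors $d_1\in\ker H_2\setminus\ker H_1$ and $d_2\in\ker H_1\setminus\ker H_2$ with $c=d_1^\top d_2\in[0,1)$. Define affine coordinates $(s_1,s_2)$ on their span, and a number $\omega$, as follows.

| Case | Coordinates | Equation of the sphere | $\omega$ |
|---|---|---|---|
| $c>0$ | $\xi=\rho(s_1d_1+s_2d_2)$ | $s_1^2+s_2^2+2cs_1s_2=1$ | $c/2$ |
| $c=0$ | $\xi=\frac{\rho}{\sqrt3}((s_1+1)d_1+(s_2+1)d_2)$ | $s_1^2+s_2^2+2(s_1+s_2)=1$ | $-1/2$ |

On this plane, observing $H_i\xi$ is equivalent to observing $s_i$. Prescribe the moments of $\xi$ given by $\mathbb E[s_i]=0$, $\mathbb E[s_i^2]=\sigma^2:=1/(2+2c\omega)$ and $\mathbb E[s_1s_2]=\omega\sigma^2$. These give $\mathbb E\|\xi\|^2=\rho^2$. Thus $\mathscr P$ is nonempty by Lemma 1, and each of its members is supported on the intersection of the plane with the sphere.

Use the loss $(u_1-s_2)^2+(u_2-s_1)^2$. The best affine rule is $u_i=\omega s_i$. Define

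$$\Gamma_k(P)=\mathbb E_P[(s_2-\omega s_1)s_1^k+(s_1-\omega s_2)s_2^k],\qquad k=2,3.$$

We claim that $\Gamma_2$ and $\Gamma_3$ cannot both vanish at a feasible $P$. Suppose that they do, and put $p_k=\mathbb E[s_1^k+s_2^k]$ and $W=\mathbb E[s_1^2s_2^2]\ge0$. Then

$$\mathbb E[s_1s_2(s_1+s_2)]=\omega p_3,\qquad\mathbb E[s_1s_2(s_1^2+s_2^2)]=\omega p_4.$$

If $c>0$, multiply the equation of the sphere by $s_1s_2$ and by $s_1^2+s_2^2$, and take expectations. This gives $p_4+4W=\sigma^2$ and $(1+c^2)p_4+2W=2\sigma^2$. Hence $6W=(c^2-1)p_4<0$.

If $c=0$, multiply successively by $s_1+s_2$, $s_1s_2$ and $s_1^2+s_2^2$. This gives $p_3=-2$, $p_4=9/2$ and $W=-3/4$. Both cases contradict $W\ge0$.

The image of $\mathscr P$ under $(\Gamma_2,\Gamma_3)$ is therefore a compact convex set that misses the origin. Choose $g_2,g_3$ with $g_2\Gamma_2+g_3\Gamma_3\ge1$ on $\mathscr P$. The rule $u_i=\omega s_i+\epsilon(g_2s_i^2+g_3s_i^3)$ has worst-case cost at most $Z_{\rm aff}-2\epsilon+O(\epsilon^2)$. ∎

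## 4 Multistage MRLS on Two Ellipsoids

Barvinok [1] and Bienstock [8] give polynomial algorithms for quadratic problems with a fixed number of constraints. One might therefore expect the multistage problem to remain tractable for a fixed number of ellipsoids, even though affine rules are no longer optimal. This is false unless P = PSPACE.

**Theorem 6** *There is a polynomial $p$ such that computing $Z$ within additive error $1/p(N)$ is PSPACE-hard when $\mathscr S$ is the intersection of two ellipsoids centered at the origin and $T$ is part of the input. This holds even if the coordinates of $\xi$ are revealed one at a time, there is no variable $x$, the constraints (2.4) are redundant, and all data are ratios of integers bounded by $p(N)$.*

We reduce from stochastic satisfiability. An instance is a formula in conjunctive normal form with $n$ ordered variables, each marked existential or random, and $J$ clauses of at most three variables. Let $F_n$ be the indicator that an assignment satisfies the formula. Obtain $F_{i-1}$ from $F_i$ by maximizing over variable $i$ if it is existential and averaging over it if it is random. By Theorem 10, it is PSPACE-hard to distinguish $F_0=1$ from $F_0\le1/2$.

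In the reduction, the decision maker predicts each coordinate of $\xi$ from the earlier ones. To cause the largest loss on a ball, the adversary must use martingale differences and finish on the sphere. The second ellipsoid then imposes $\sum_t\xi_t\ell_t\le0$, where $\ell_t$ depends only on earlier coordinates. A martingale that starts at zero and ends nonpositive is identically zero. Thus one inequality enforces all the conditions $\xi_t\ell_t=0$, and these conditions can check the clauses. The proof below makes this idea quantitative by constructing an explicit rule. Notation is local to this section.

### 4.1 The Instance

Let $V_j$ be the set of variables of clause $j$, and let $d_i$ be the number of clauses containing variable $i$. We delete unused variables, so $1\le d_i\le J$ and $n\le3J$. Put

$$L=100J,\qquad\rho^2=n+2+(2J+1)L^2.$$

A vector $s\in E:=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$ encodes a truth value. For an existential variable, it encodes true if $s=\pm e_1$. For a random variable, it encodes true if $\mathbf 1^\top s=1$. Let $\mathcal A_j$ be the set of pairs $a=(\sigma,(s_i)_{i\in V_j})$ such that $\sigma=\pm1$ and the vectors $s_i\in E$ satisfy clause $j$. Then $|\mathcal A_j|\le128$.

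The coordinates of $\xi=(\xi_0,\dots,\xi_T)$ are, in order:

- $\xi_0$, the vectors $z_1,\dots,z_n\in\mathbb R^2$, and a scalar $w_0$;
- for $j=1,\dots,J$, group $j$, which consists of *claims* $c_{j,a}$ followed by *copies* $g_{j,a,\tau}$, for $a\in\mathcal A_j$ and $\tau=\pm1$;
- a final pair $f=(f_{+1},f_{-1})$.

For $j\ge1$, write $w_j=\sum_{a,\tau}g_{j,a,\tau}$. Each coordinate $\xi_t$ with $t\ge1$ has a *test* $\ell_t$, which is an affine function of the earlier coordinates.

| Coordinate | Test |
|---|---|
| $w_0$ and the entries of $z_i$ | $0$ |
| $c_{j,a}$, where $a=(\sigma,(s_i))$ | $L(\sigma w_{j-1}-L)+\sum_{i\in V_j}(z_i^\top s_i-1)/d_i$ |
| $g_{j,a,\tau}$ | $c_{j,a}-\tau L$ |
| $f_\sigma$ | $\sigma w_J-L$ |

Obtain the linear form $\tilde\ell_t$ by multiplying the constant term of $\ell_t$ by $\xi_0$. Define

$$q(\xi)=\sum_{t=1}^T\xi_t\tilde\ell_t(\xi),\qquad\mathscr S=\{\xi:\ \|\xi\|^2\le\rho^2,\ \ \|\xi\|^2+\rho^{-4}q(\xi)\le\rho^2\}. \tag{4.1}$$

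We have $3L^2\le\rho^2\le4JL^2$ and $J\le N\le4L$. Each $\tilde\ell_t$ has a coefficient vector of norm at most $L^2+L+6\le\rho^2$. Consequently

$$\|(\tilde\ell_1(\xi),\dots,\tilde\ell_T(\xi))\|\le\sqrt N\rho^2\|\xi\|\le\tfrac12\rho^3\|\xi\|. \tag{4.2}$$

Both quadratic forms in (4.1) are therefore positive definite.

Let $H_t\xi=(\xi_0,\dots,\xi_{t-1})$, put $\eta=\rho^{-44}$, and use the loss

$$\phi(u,\xi)=\tfrac14(\xi_0+3)^2+\sum_{t=1}^T(\xi_t-u_t)^2+\eta\|f\|^2. \tag{4.3}$$

In (2.4) take $\mu=0$, $Q=I$ and $\alpha=\beta=\rho^2$, so that $\mathscr P$ contains every distribution on $\mathscr S$. Since $\rho^2$ is an integer, all data, including $\sqrt\eta$, are ratios of integers bounded by a polynomial in $N$.

### 4.2 The Case $F_0=1$

**Proposition 1** *If $F_0=1$, then $Z\ge\rho^2+3+\eta$.*

**Proof** We construct a distribution, using a new fair sign at each occurrence of $\pm$. Set $\xi_0=1$. For a random variable, set $z_i=\pm e_1$. For an existential variable, set $z_i=\pm e_1$ or $z_i=\pm e_2$, according to a strategy that satisfies the formula with probability one. Set $w_0=\pm L$.

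In group $j$, take $a=(\operatorname{sign}w_{j-1},(z_i)_{i\in V_j})\in\mathcal A_j$. Set $c_{j,a}=\pm L$, and then set $g_{j,a,\tau}=\pm L$ for $\tau=\operatorname{sign}c_{j,a}$. Finally, set $f_\sigma=\pm1$ for $\sigma=\operatorname{sign}w_J$. All other coordinates are zero.

The test of every nonzero coordinate vanishes, so $q=0$. Also $\|\xi\|^2=\rho^2$, and hence $\xi\in\mathscr S$. Each $\xi_t$ with $t\ge1$ has conditional mean zero given the earlier coordinates. Thus $\mathbb E[(\xi_t-u_t)^2]\ge\mathbb E[\xi_t^2]$ for every rule, and the expected loss is at least $4+(\rho^2-1)+\eta$. ∎

### 4.3 The Case $F_0\le1/2$

Put $\theta=\rho^{-6}$. A coordinate $\xi_t$ with $t\ge1$ is *active* if $|\xi_t|>\theta$. A point $\xi\in\mathscr S$ is *regular* if $|\xi_0-1|\le\theta$ and $|\ell_t(\xi)|\le\theta$ for every active coordinate.

**Lemma 3** *Suppose that $\xi$ is regular and an entry of $f$ is active. Then for each $j$ there are vectors $s_i^j\in E$, $i\in V_j$, that satisfy clause $j$, such that*

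$$\Delta+\|f\|^2\le1+3\rho^2\theta,\qquad\text{where }\ \Delta:=\sum_{j=1}^J\sum_{i\in V_j}\frac{\|z_i-s_i^j\|^2}{d_i}. \tag{4.4}$$

**Proof** The active entry of $f$ gives a sign $\sigma_J$ with $|\sigma_Jw_J-L|\le\theta$. We show by backward induction that there are signs $\sigma_j$ with $|\sigma_jw_j-L|\le L/4$ for all $j$.

Suppose that this holds for some $j\ge1$. Then $|w_j|>256\theta$, so group $j$ has $k_j\ge1$ active copies. An active copy $g_{j,a,\tau}$ forces $|c_{j,a}-\tau L|\le\theta$. Distinct active copies therefore correspond to distinct active claims. Choose one of these claims and write its index as $(\sigma_{j-1},(s_i^j))$. Its test gives

$$\Big|L(\sigma_{j-1}w_{j-1}-L)+\sum_{i\in V_j}\frac{z_i^\top s_i^j-1}{d_i}\Big|\le\theta. \tag{4.5}$$

Thus $|\sigma_{j-1}w_{j-1}-L|\le(3\rho+4)/L\le L/4$, which completes the induction.

By the Cauchy–Schwarz inequality, the sum of squares of the coordinates in group $j$ is at least

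$$k_j(L-\theta)^2+\frac{(|w_j|-256\theta)^2}{k_j}\ \ge\ (L-\theta)^2+(|w_j|-256\theta)^2\ \ge\ L^2+w_j^2-642L\theta.$$

The first inequality is an equality if $k_j=1$. For $k_j\ge2$ it follows from $(5L/4)^2\le2(L-\theta)^2$.

Next, $w_j^2\ge L^2+2L(\sigma_jw_j-L)$. Summing this inequality and using (4.5), we get

$$\sum_{j=0}^Jw_j^2\ge(J+1)L^2-2\sum_{j=1}^J\sum_{i\in V_j}\frac{z_i^\top s_i^j-1}{d_i}-2(J+L)\theta.$$

Since variable $i$ occurs in $d_i$ clauses,

$$\sum_i\|z_i\|^2-2\sum_{j=1}^J\sum_{i\in V_j}\frac{z_i^\top s_i^j-1}{d_i}=n+\Delta.$$

Combine these relations with $\xi_0^2\ge1-2\theta$. The error terms total at most $650JL\theta\le3\rho^2\theta$, so

$$\rho^2\ge\|\xi\|^2\ge1+n+(2J+1)L^2+\Delta+\|f\|^2-3\rho^2\theta.$$

By the definition of $\rho$, this is (4.4). ∎

For a rule $h$, write $\langle h,\xi\rangle=\sum_{t\ge1}h_t(\xi)\xi_t$. Put $\lambda=\rho^{-2}$.

**Lemma 4** *If $F_0\le1/2$, there is a rule $h$ with $\|h\|\le\sqrt n$ everywhere such that every regular point satisfies*

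$$\|f\|^2-\lambda\langle h,\xi\rangle\le1-\lambda/8. \tag{4.6}$$

**Proof** Let $\hat s_i$ be a point of $E$ nearest to $z_i$, with ties broken in a fixed order, and let $y_i$ be its truth value. For a random variable $i$, set both entries of $h$ that correspond to $z_i$ equal to

$$b_i=\tfrac12\big[F_i(y_1,\dots,y_{i-1},\text{true})-F_i(y_1,\dots,y_{i-1},\text{false})\big].$$

Set all other entries to zero. Each entry depends only on earlier coordinates, and $\|h\|\le\sqrt n$.

Along the assignment $y$, we have $F_i=F_{i-1}+b_i\mathbf 1^\top\hat s_i$ at a random variable and $F_i\le F_{i-1}$ at an existential one. Therefore

$$\sum_{i\text{ random}}b_i\mathbf 1^\top\hat s_i\ge F_n(y)-\tfrac12. \tag{4.7}$$

If neither entry of $f$ is active, the left side of (4.6) is at most $2\theta^2+\sqrt n/\rho\le1/2$.

Otherwise Lemma 3 applies, and $\sum_i\|z_i-\hat s_i\|^2\le\Delta$. If $y$ violates clause $j$, then $\hat s_i\ne s_i^j$ for some $i\in V_j$. Distinct points of $E$ are at distance at least $\sqrt2$, and $\hat s_i$ is nearest to $z_i$. Hence $\|z_i-s_i^j\|^2\ge1/2$ and $\Delta\ge1/(2J)$. It follows that $F_n(y)\ge1-2J\Delta$ whether or not $y$ satisfies the formula. By (4.7),

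$$\langle h,\xi\rangle\ge\tfrac12-2J\Delta-\sqrt{n\Delta}\ge\tfrac14-(2J+n)\Delta.$$

Since $\lambda(2J+n)\le1$, inequality (4.4) bounds the left side of (4.6) by $1+3\rho^{-4}-\lambda/4\le1-\lambda/8$. ∎

**Proposition 2** *If $F_0\le1/2$, then $Z\le\rho^2+3+\eta-\eta\lambda/16$.*

**Proof** We first construct a rule that gains whenever the partial sums of $q$ move away from zero. Put $\gamma=\rho^{-14}$ and $q_t=\sum_{j\le t}\xi_j\tilde\ell_j$. Let $t_-$ be the first $t$ with $q_t\le-\gamma$, and let $t_+$ be the first $t$ with $q_t\ge\gamma$. Each is $\infty$ if there is no such $t$. Let $\chi=1$ if either is finite, and $\chi=0$ otherwise. Define

$$v_t=-\tilde\ell_t\,\big(\mathbf 1\{t\le t_-\}+\mathbf 1\{t>t_+\}\big).$$

Both indicators depend only on earlier coordinates, so $v$ is a rule. By (4.2), $\|v\|\le\rho^4$ on $\mathscr S$.

Fix $\xi\in\mathscr S$ and put $r=\rho^2-\|\xi\|^2\ge0$. The second ellipsoid gives $q\le\rho^4r$. The first indicator contributes $-q_{t_-}\ge\gamma$ to $\langle v,\xi\rangle$ if $t_-<\infty$, and $-q\ge-\rho^4r$ otherwise. The second contributes $q_{t_+}-q\ge\gamma-\rho^4r$ if $t_+<\infty$, and zero otherwise. Thus

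$$\langle v,\xi\rangle\ge\gamma\chi-2\rho^4r. \tag{4.8}$$

Now take $h$ from Lemma 4 and use the rule

$$u=\tfrac\eta2\,(\lambda h+2\rho^{16}v).$$

It satisfies $\|u\|^2\le4\eta^2\rho^{40}\le\eta\lambda/16$. Expanding (4.3) gives

$$\phi=\rho^2+3-r-\tfrac34(\xi_0-1)^2+\eta\|f\|^2-2\langle u,\xi\rangle+\|u\|^2.$$

By (4.8) and $4\eta\rho^{20}\le1$, we obtain $\phi\le\rho^2+3+\eta\lambda/16+\Psi$, where

$$\Psi=\eta\big(\|f\|^2-\lambda\langle h,\xi\rangle-2\rho^2\chi\big)-\tfrac34(\xi_0-1)^2.$$

Throughout $\mathscr S$ we have $\|f\|^2-\lambda\langle h,\xi\rangle\le2\rho^2$. Hence $\Psi\le0$ if $\chi=1$ or $|\xi_0-1|>\rho^{-9}$.

In the remaining case, $|\xi_t\tilde\ell_t|\le2\gamma$ for every $t$. Each active coordinate then satisfies

$$|\ell_t|\le|\tilde\ell_t|+\rho^2|\xi_0-1|\le2\rho^{-8}+\rho^{-7}\le\theta.$$

So $\xi$ is regular, and Lemma 4 gives $\Psi\le\eta(1-\lambda/8)$. In all cases $\phi\le\rho^2+3+\eta-\eta\lambda/16$. ∎

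**Proof of Theorem 6** The instance is constructed in polynomial time. By Propositions 1 and 2, its values in the two cases lie on opposite sides of a known interval of length $\rho^{-46}/16$. Since $\rho$ is bounded by a polynomial in $N$, Theorem 10 gives the result. ∎

**Remark.** Earlier PSPACE-hardness results for multistage optimization use decision-dependent probabilities [11] or discrete decisions [15]. In Theorem 6 the decisions are real and unconstrained, the loss is a convex quadratic, and the uncertainty set is fixed and has two constraints. Proving a statement about martingales by a strategy that gains on every path violating it is the method of Shafer and Vovk [22].

## 5 Concluding Remarks

For moment robust least squares with unconstrained fixed recourse, we have shown that i) an ellipsoidal support and nested observations give an affine optimal rule and a worst-case distribution with at most $N+1$ atoms, ii) each of these two conditions is needed for affine optimality to hold on all instances, and iii) a second ellipsoid makes the problem PSPACE-hard. The polynomial solvability proved in [18] therefore extends to any number of stages, with optimality among all measurable rules.

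The positive results do not cover errors in the matrices $D_t$ or almost-sure constraints on the decisions. The hardness result leaves open the complexity for two ellipsoids when the number of stages is fixed, or when only a fixed relative accuracy is required.

## 6 Appendix

Theorem 3 uses finite-dimensional conic duality; see [6, 10] for related dual formulations of moment problems. The other known results used in the proofs are stated here.

**Theorem 7 (Sion [24])** *Let $X$ and $Y$ be nonempty convex subsets of finite-dimensional spaces, with $Y$ compact. If $f$ is continuous, convex in $x$ and concave in $y$, then*

$$\inf_{x\in X}\max_{y\in Y}f(x,y)=\max_{y\in Y}\inf_{x\in X}f(x,y).$$

**Theorem 8 (Grötschel, Lovász and Schrijver [14, Section 4.3])** *Let a convex body be given by a weak membership oracle, a contained ball and a containing ball. Let a convex function on the ambient space be given by an oracle that evaluates it to any requested precision. Then the weak minimization problem for the function over the body can be solved to precision $\epsilon$ in oracle time polynomial in the input length and $\log(1/\epsilon)$.*

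**Theorem 9 (John [16])** *If the unit ball is the smallest-volume ellipsoid containing a convex body in $\mathbb R^N$, then the unit vectors in the body support a probability distribution with mean $0$ and covariance $I/N$.*

**Theorem 10 (Shamir [23]; see also [9])** *For stochastic satisfiability with at most three variables per clause, it is PSPACE-hard to distinguish $F_0=1$ from $F_0\le1/2$.*

This form follows because every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$. The prover's bits become existential variables, and the verifier's coins become random variables. The verifier's final deterministic test is written as clauses of size at most three, using auxiliary existential variables placed last.
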